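# S-Concavity and Gross Substitutability with Income Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2022) characterized gross substitutability (GS) for divisible goods by an exchange property called S-concavity. Their consumer is quasilinear in money and has a continuously differentiable, strictly concave utility on an open domain. We remove quasilinearity. For a consumer with convex preferences and income effects, the exchange property implies GS and a weak law of demand that is automatic in the quasilinear case. The converse holds under a differentiability condition and a condition on ties, and it contains the converse conjugacy theorem of Chen and Li.

For a consumer who maximizes a continuous, monotone, quasiconcave utility under a budget constraint, neither condition has to be assumed. GS in the sense of Polterovich and Spivak is then equivalent to the exchange property of Malmquist quantity indices at demanded bundles. If the utility is also concave, and strictly increasing wherever it exceeds its minimum, then GS in the sense of Kelso and Crawford is equivalent to the exchange property at all bundles where it exceeds its minimum. As a consequence, the conjugacy conjecture of Chen and Li holds for $-\log u$ when such a utility $u$ is homogeneous of degree one.

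**Keywords:** S-convexity • gross substitutability • income effects • budget constraints • base polytopes

## 1. Introduction

Gross substitutability (GS) requires that a rise in some prices not reduce the demand for the remaining goods. It underlies the stability of price adjustment (Arrow et al. 1959) and many algorithms for market equilibrium (Garg et al. 2004, 2019). Because GS concerns the solutions of a whole family of optimization problems, one would like to recognize it from the utility function itself.

Chen and Li (2022) did this for a consumer who maximizes $u(x)-p^Tx$. They introduced S-concavity, under which an excess of one good in one bundle over another can be partly traded against at most one other good without lowering total utility. Their theorem 3 states that a lower semicontinuous, continuously differentiable, strictly convex function with an open domain is S-convex if its conjugate is submodular. This gives the equivalence of GS and S-concavity under the same hypotheses.

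That model has no income effects. The consumers in the market literature just cited maximize utility under a budget constraint, and for a given utility function neither kind of GS implies the other (Example 1). Moreover, their demand is generally not the subdifferential of a conjugate function, so the proof of Chen and Li does not apply. Garg et al. (2019) observe that GS under a budget has no apparent direct connection with GS for indivisible goods, where exchange properties originate.

We show that the exchange characterization survives income effects. Our results are as follows.

First, we define S-concavity for a consumer with convex preferences over goods and money. It always implies GS and a weak law of demand. The converse holds under a differentiability condition at demanded bundles and a condition on ties (Theorem 1). Theorem 3 of Chen and Li is a special case (Corollary 1).

Second, for a budget-constrained consumer with a continuous, monotone, quasiconcave utility $u$, we need neither differentiability nor strict concavity. Let $Q(z,x)$ be the largest factor by which $z$ can be deflated and remain as good as $x$. Then GS in the sense of Polterovich and Spivak (1983) holds if and only if, for all demanded bundles $x,y$ and every $i$ with $x_i>y_i$, there are $\beta>0$ and an index $j$ such that
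$$Q\big(x-\alpha(\mathbf e_i-\beta\mathbf e_j),x\big)\;Q\big(y+\alpha(\mathbf e_i-\beta\mathbf e_j),y\big)\ge1\quad\text{for small }\alpha>0,$$
where either $x_j<y_j$ or $\mathbf e_j$ is the zero vector (Theorem 2). For concave $u$, this notion of GS agrees with the Kelso–Crawford notion used by Chen and Li. If $u$ is concave and strictly increasing on $\{u>u(0)\}$, the characterization holds with $x,y$ ranging over that whole set, so it makes no reference to prices (Theorem 3).

Third, we characterize the version of GS in which the budget may also rise, together with the weak law of demand. Here every trade of one good against another must benefit both sides weakly (Theorem 4).

Finally, Chen and Li conjectured that their theorem 3 needs no regularity beyond lower semicontinuity and convexity. We prove this for $-\log u$, where $u$ is as in Theorem 3 and homogeneous of degree one (Corollary 2). We make no claim about the conjecture for arbitrary convex functions.

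Section 2 discusses earlier work. Section 3 sets up the model, Section 4 states the characterizations, and Section 5 applies them to conjugacy. Section 6 concludes. The results of Sections 3 and 4 are proved in the appendix.

## 2. Literature Review

We draw on discrete convex analysis, on work about GS for demand correspondences, and on consumer theory.

### 2.1. Discrete Convex Analysis

Fujishige and Yang (2003) identify the GS condition of Kelso and Crawford (1982) with M$^\natural$-concavity. Murota and Shioura (2004) prove the conjugacy of M$^\natural$- and L$^\natural$-convex functions of continuous variables. Kashiwabara and Takabatake (2003) introduce exchanges at a variable rate for polyhedra, and Chen and Li (2022) extend them to functions. Galichon et al. (2026) characterize all closed proper convex functions with submodular conjugates by an exchange that may be compensated in many coordinates. In economic terms, all of these results concern quasilinear objectives. We keep a single compensating good and allow income effects.

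Our treatment of ties uses greedy vertices and tight sets of base polytopes, which are standard tools (Edmonds 1970, Fujishige 2005). What has to be shown here is that demand sets have this structure, and that demand sets at different prices are compatible.

### 2.2. Gross Substitutability

For smooth utilities, Fisher (1972) expresses GS through substitution and income elasticities. Garg et al. (2004) treat separable utilities. Polterovich and Spivak (1983) define GS for correspondences. Their lemma 1 shows that, under standard assumptions, this notion implies the Kelso–Crawford property; see the discussion in Galichon et al. (2025). We derive that property directly from a formally weaker hypothesis.

Galichon et al. (2025) prove inverse isotonicity from a unified GS condition and a condition called nonreversingness, extending the theory of M-functions (Rheinboldt 1970). Our weak law of demand is a strengthening of nonreversingness. The comparison of two price vectors through their componentwise maximum is also taken from this literature. That comparison quickly settles the smooth, single-valued case of Theorem 1. The main work in this paper is to handle ties and to derive differentiability from GS. We know of no earlier exchange characterization of GS for budget-constrained consumers of divisible goods.

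### 2.3. Consumer Theory

Baldwin et al. (2020) analyze income effects for indivisible goods through one quasilinear valuation for each utility level, and we use the same device. The index $Q$ is due to Malmquist (1953); see also Deaton (1979). For homogeneous utilities, our reduction of a budget constraint to a money payment becomes the logarithmic transformation of Eisenberg (1961). Example 2 and the last step in the proof of Theorem 2 rest on the classical observation that nonparallel straight indifference curves obstruct concave representation (Kannai 1977).

### 2.4. Notations and Terminologies

Write $[n]=\{1,\dots,n\}$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_n$, and we set $\mathbf e_0=0$, $\mathbf e_A=\sum_{j\in A}\mathbf e_j$, and $\mathbf e=\mathbf e_{[n]}$. For a vector $x$, we write $x_A$ for its restriction to $A$, $x_{-j}$ for its restriction to $[n]\setminus\{j\}$, and $x(A)=\sum_{j\in A}x_j$. The sets $\mathrm{supp}^+(x)$, $\mathrm{supp}^-(x)$, and $\mathrm{supp}(x)$ index its positive, negative, and nonzero coordinates. The componentwise maximum is $x\vee y$.

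The convex conjugate of $f$ is $f^*$, and $f'(x;w)$ is the one-sided directional derivative. We abbreviate lower semicontinuous as lsc. A correspondence $D$ on $\Pi$ is *upper hemicontinuous* if, whenever $p^m\to p\in\Pi$ and $x^m\in D(p^m)$, a subsequence of $(x^m)$ converges to a point of $D(p)$. Such a correspondence has compact values.

## 3. S-Concave Consumers

We begin with a model that covers both quasilinear and budget-constrained consumers.

**Definition 1.** A *consumer* consists of a set $X$ that is either an open convex subset of $\mathbb R^n$ or $\mathbb R^n_+$, a nonempty open sublattice $\Pi\subseteq\mathbb R^n$ of prices, and a utility $U:X\times\mathbb R\to\mathbb R$ for receiving $x$ and paying $t$. We require that $U$ be continuous, quasiconcave, nonincreasing in $t$, and without local maximizers. We also require that the demand
$$D(p)=\arg\max_{x\in X}U(x,p^Tx)$$
be nonempty and upper hemicontinuous on $\Pi$.

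Each $D(p)$ is convex. Let $v(p)$ be the optimal value, and define
$$V_p(z)=\sup\{t\mid U(z,t)\ge v(p)\},$$
with $V_p(z)=-\infty$ if $z\notin X$ or no such $t$ exists. This is the most the consumer can pay for $z$ while keeping the utility level $v(p)$. It depends on $p$ only through that level.

**Lemma 1.** *Let $p\in\Pi$.*

a. *$V_p$ is concave, and $V_p(z)\le p^Tz$ with equality exactly when $z\in D(p)$.*

b. *Suppose that $x\in D(p)$, $r\in\Pi$, $r^Tx=p^Tx$, and $V_p(z)\le r^Tz$ for all $z$. Then $x\in D(r)$ and $V_r=V_p$.*

**Definition 2.** A consumer is *S-concave* if, for all $p,q\in\Pi$, $x\in D(p)$, $y\in D(q)$, and $i\in\mathrm{supp}^+(x-y)$, there are $j\in\mathrm{supp}^-(x-y)\cup\{0\}$ and $\beta>0$ such that
$$V_p(x)+V_q(y)\le V_p(x-w)+V_q(y+w),\qquad w=\alpha(\mathbf e_i-\beta\mathbf e_j),\tag{1}$$
for all sufficiently small $\alpha>0$.

In words, two copies of the consumer who have shopped at different prices can make the trade $w$, with a side payment, so that neither is worse off.

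**Definition 3.** For $p\le q$ in $\Pi$, let $I=\{j\mid p_j=q_j\}$ and $J=\{j\mid p_j<q_j\}$. A correspondence $D$ satisfies

- *GS* if, for all $p\le q$ and $x\in D(p)$, some $y\in D(q)$ has $y_I\ge x_I$;
- the *weak law of demand* (WLD) if, for all $p\le q$, $x\in D(p)$, and $y\in D(q)$ with $y_J\ge x_J$, we have $y_J=x_J$ and $x,y\in D(p)\cap D(q)$.

For single-valued demand, WLD says that a price rise which changes demand at all lowers the demand for one of the dearer goods.

**Remark 1.** Let $U(x,t)=u(x)-t$. Then $V_p=u-v(p)$, so (1) is the exchange inequality by which Chen and Li define S-concavity of $u$, or S-convexity of $-u$. WLD holds automatically. Indeed, adding the optimality inequalities for $x$ and $y$ gives $(q-p)^T(y-x)\le0$. If $y_J\ge x_J$, then $y_J=x_J$ and both inequalities are equalities.

We now turn to budget constraints. Call $u:\mathbb R^n_+\to\mathbb R$ *admissible* if it is continuous, quasiconcave, and monotone in the sense that $u(x)<u(z)$ whenever $z-x\in\mathbb R^n_{++}$. Such a function is nondecreasing. With the budget normalized to one, demand at $p\in\mathbb R^n_{++}$ is
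$$D(p)=\arg\max\{u(x)\mid x\ge0,\ p^Tx\le1\}.\tag{2}$$
By the maximum theorem, $D$ is nonempty and upper hemicontinuous. By monotonicity, the optimal value $v(p)$ satisfies
$$p^Tz<1\ \Longrightarrow\ u(z)<v(p)\qquad(z\ge0).\tag{3}$$
In particular, $p^Tx=1$ on $D(p)$.

Let $Y=\{x\ge0\mid u(x)>u(0)\}$, and let $\Omega=\bigcup_pD(p)\subseteq Y$ be the set of demanded bundles. For $x\in Y$, the *Malmquist quantity index* is
$$Q(z,x)=\sup\{\lambda>0\mid u(z/\lambda)\ge u(x)\},$$
with value zero if $z\not\ge0$ or no such $\lambda$ exists.

**Proposition 1.** *Let $u$ be admissible. Then $X=\mathbb R^n_+$, $\Pi=\mathbb R^n_{++}$, and $U(z,t)=u(\exp(1-t)z)$ define a consumer whose demand and optimal value are those of (2). For $x\in Y$, the function $Q(\cdot,x)$ is finite, nondecreasing, concave, and positively homogeneous on $\mathbb R^n_+$. For $x\in D(p)$,*
$$V_p=1+\log Q(\cdot,x),\qquad Q(x,x)=1,\qquad Q(z,x)\le p^Tz\ \text{ for }z\ge0.$$

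We say that $u$ has the *index exchange property* on $Z\subseteq Y$ if, for all $x,y\in Z$ and $i\in\mathrm{supp}^+(x-y)$, there are $j\in\mathrm{supp}^-(x-y)\cup\{0\}$ and $\beta>0$ such that
$$Q(x-w,x)\,Q(y+w,y)\ge1,\qquad w=\alpha(\mathbf e_i-\beta\mathbf e_j),\tag{4}$$
for all sufficiently small $\alpha>0$. By Proposition 1, the budget-constrained consumer is S-concave exactly when this property holds on $\Omega$.

**Example 1.** The two kinds of GS for a function $u$ are independent.

a. The function $u(x)=\min\{x_1,1\}+x_2$ is separable, so its quasilinear demand satisfies GS. In (2), with $p_1<p_2=1$, demand is $(1,1-p_1)$, so GS fails.

b. For $u(x)=(x_1x_2)^{1/3}$, problem (2) gives $x_j=1/(2p_j)$, so GS holds. The quasilinear demand is $x_1=1/(27p_1^2p_2)$, so GS fails.

## 4. Properties and Characterizations

### 4.1. Exchanges Between Optimal Bundles

When marginal valuations differ in a favorable direction, a first-order argument produces the exchange. The difficulty lies in ties, where the trade must keep both bundles exactly optimal.

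Call a correspondence $D$ on an open sublattice $\Pi\subseteq\mathbb R^n_{++}$ *balanced* if it is upper hemicontinuous, has nonempty convex values, satisfies GS and WLD, and has $p^Tx$ constant on each $D(p)$.

**Proposition 2.** *Let $D$ and $D'$ be balanced correspondences on $\Pi$.*

a. *For each $p$, the function $\mu(A)=\min_{x\in D(p)}p_A^Tx_A$ is supermodular, and*
$$\{(p_jx_j)_{j\in[n]}\mid x\in D(p)\}=\{s\mid s(A)\ge\mu(A)\text{ for all }A\subseteq[n],\ s([n])=\mu([n])\}.$$

b. *Let $x\in D(p)$, $y\in D'(q)$, and $i\in\mathrm{supp}^+(x-y)$ satisfy*
$$q_i\le p_i,\qquad p_j\le q_j\ \text{ for all }j\in\mathrm{supp}^-(x-y).\tag{5}$$
*Assume the following cross condition: for all $\tilde p\le\tilde r$ with $(\tilde p,\tilde r)$ in some neighborhood of $(p,p\vee q)$ and all $\tilde x\in D(\tilde p)$, some $\tilde y\in D'(\tilde r)$ has $\tilde y_l\ge\tilde x_l$ whenever $\tilde p_l=\tilde r_l$. Then $p_i=q_i$, and there is $j\in\mathrm{supp}^-(x-y)$ with $p_j=q_j$ such that*
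$$x-w\in D(p),\qquad y+w\in D'(q),\qquad w=\alpha\big(\mathbf e_i-(p_i/p_j)\mathbf e_j\big),$$
*for all sufficiently small $\alpha>0$.*

When $D'=D$, the cross condition follows from GS.

### 4.2. General Income Effects

We use two regularity conditions.

**(R1)** Either $X$ is open, or $X=\mathbb R^n_+$ and $\Pi=\mathbb R^n_{++}$. Moreover, for each $p\in\Pi$ and $x\in D(p)$ there is $g\in\mathbb R^n$ such that $V_p'(x;w)=g^Tw$ whenever $x+\varepsilon w\in X$ for small $\varepsilon>0$.

**(R2)** Either $D$ is single-valued, or $\Pi\subseteq\mathbb R^n_{++}$ and $p^Tx$ is constant on each $D(p)$.

**Theorem 1.** *The demand of every S-concave consumer satisfies GS and WLD. Conversely, a consumer satisfying (R1) and (R2) whose demand satisfies GS and WLD is S-concave.*

Compared with theorem 3 of Chen and Li, this allows income effects, corner solutions, and ties between equally expensive bundles. The only new requirement on demand is WLD, and the first half of the theorem shows that it is necessary.

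### 4.3. Budget-Constrained Consumers

Let $u$ be admissible and let $D$ be given by (2). Then (R2) always holds. We consider two further formulations of GS for a correspondence. The first is that of Polterovich and Spivak (1983), and the second is its special case in which a single price stays fixed.

**(PS)** If $p\le q$, $I\ne\emptyset$, $x\in D(p)$, and $y\in D(q)$, then $y_i\ge x_i$ for some $i\in I$.

**(PS$_1$)** If $q_i=p_i$ and $q_j>p_j$ for all $j\ne i$, then $y_i\ge x_i$ for all $x\in D(p)$ and $y\in D(q)$.

Under a budget constraint, substitutability itself forces differentiability.

**Proposition 3.** *If $u$ is admissible and (PS$_1$) holds, then the consumer of Proposition 1 satisfies GS, WLD, and (R1).*

This leads to a characterization without smoothness or strict concavity.

**Theorem 2.** *For an admissible $u$, the following statements are equivalent:*

a. *$D$ satisfies (PS$_1$).*

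b. *$D$ satisfies (PS).*

c. *$D$ satisfies GS and WLD.*

d. *$u$ has the index exchange property on $\Omega$.*

*If $u$ is concave, or if $D$ is single-valued, they are also equivalent to GS alone.*

The last sentence does not extend to every admissible function.

**Example 2.** Let $\psi(t)=1-t$ for $0\le t\le1/2$ and $\psi(t)=1/(4t)$ for $t\ge1/2$. Since $\psi$ is positive, decreasing, and convex, $u(x)=x_2/\psi(x_1)$ is admissible. The optimal $x_1$ maximizes $(1-p_1x_1)/\psi(x_1)$. Hence, whatever $p_2$ is, spending on good 1 is $1/2$ if $p_1<1$, any number in $[0,1/2]$ if $p_1=1$, and zero if $p_1>1$. Thus GS holds. However, $(1/2,1/2)\in D(1,1)$ and $(0,1/2)\in D(1,2)$, so (PS$_1$) fails.

For concave utilities that increase strictly on $Y$, the exchange property extends to bundles that are never demanded.

**Theorem 3.** *Let $u$ be admissible and concave, and suppose that $u(x)<u(z)$ whenever $x\in Y$, $z\ge x$, and $z\ne x$. Then $D$ satisfies GS if and only if $u$ has the index exchange property on $Y$.*

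### 4.4. Rising Budgets

In an exchange market, a price rise may also raise the consumer's budget. Demand at prices $q$ and budget $b$ is $D(q/b)$. We say that $D$ satisfies *GS$^+$* if, for all $p\le q$, $b\ge1$, and $x\in D(p)$, some $y\in D(q/b)$ has $y_I\ge x_I$. This is definition 2.2 of Garg et al. (2019) for positive prices and budgets.

**Theorem 4.** *For an admissible $u$, the following statements are equivalent:*

a. *$D$ satisfies GS$^+$ and WLD.*

b. *For all $x,y\in\Omega$ and $i\in\mathrm{supp}^+(x-y)$, either (4) holds with $j=0$ for all small $\alpha>0$, or there are $j\in\mathrm{supp}^-(x-y)$ and $\beta>0$ such that, for all small $\alpha>0$,*
$$u\big(x-\alpha(\mathbf e_i-\beta\mathbf e_j)\big)\ge u(x),\qquad u\big(y+\alpha(\mathbf e_i-\beta\mathbf e_j)\big)\ge u(y).$$

*If $u$ is concave, or if $D$ is single-valued, WLD can be omitted from (a).*

Thus allowing the budget to rise has one effect on the exchange property: trades between two goods must succeed without a side payment.

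## 5. Applications

We apply the results to conjugacy. Suppose that $f^*$ is submodular, $p\le q$, and $p_i=q_i$. Submodularity at $-p$ and $-q+\varepsilon\mathbf e_i$ gives
$$f^*(-p+\varepsilon\mathbf e_i)+f^*(-q)\le f^*(-p)+f^*(-q+\varepsilon\mathbf e_i).$$
If $f^*$ is differentiable at $-p$ and $-q$, it follows that
$$\nabla_if^*(-p)\le\nabla_if^*(-q).\tag{6}$$

### 5.1. Quasilinear Model

We first verify that Theorem 1 contains the result it extends.

**Corollary 1** (Chen and Li 2022, theorem 3). *Let $f$ be proper, lsc, continuously differentiable, and strictly convex, with an open domain. If $f^*$ is submodular, then $f$ is S-convex.*

**Proof.** Take $X=\mathrm{dom}(f)$, $U(x,t)=-f(x)-t$, and $\Pi=-\mathrm{int}(\mathrm{dom}f^*)$. The interior of a sublattice is a sublattice, because translations commute with the lattice operations. By theorems 26.1 and 26.5 of Rockafellar (1970), $\nabla f$ is a homeomorphism from $X$ onto $-\Pi$ with inverse $\nabla f^*$. Hence $D(p)=\{\nabla f^*(-p)\}$, every point of $X$ is demanded, and (R1) and (R2) hold. GS follows from (6), and WLD from Remark 1. Now apply Theorem 1. □

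### 5.2. Homogeneous Model

The next result assumes neither differentiability, nor strict convexity, nor an open domain.

**Corollary 2.** *Let $u$ satisfy the hypotheses of Theorem 3 and be positively homogeneous of degree one. Let $f=-\log u$ on $Y$ and $f=+\infty$ elsewhere. Then $f$ is S-convex if and only if $f^*$ is submodular, and both are equivalent to GS of the demand (2).*

**Proof.** Here $Q(z,x)=u(z)/u(x)$, so the index exchange property on $Y$ is exactly S-convexity of $f$. By Theorem 3, it is equivalent to GS. The function $f$ is lsc, and every lsc S-convex function has a submodular conjugate (Chen and Li 2022, theorem 2).

Conversely, let $f^*$ be submodular. Since $V_p$ differs from $-f$ by a constant, Lemma 1(a) gives $D(p)=\partial f^*(-p)$. In particular, $f^*$ is finite on $-\mathbb R^n_{++}$ and differentiable almost everywhere there. Given $p\le q$, choose $a^m\to0$ so that $f^*$ is differentiable at both $-(p+a^m)$ and $-(q+a^m)$. Applying (6) and passing to a subsequence gives $x\in D(p)$ and $y\in D(q)$ with $x_I\le y_I$. Lemma A.2 in the appendix then yields GS. □

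## 6. Conclusion

The exchange characterization of GS does not depend on quasilinearity. Under (R1) and (R2), it extends to general income effects once WLD is included. Under a budget constraint, it needs no differentiability or strict concavity, because substitutability rules out kinks at demanded bundles and gives ties the structure of a base polytope.

Two questions are left open. One is to find an exchange property for general income effects when (R1) or (R2) fails. The other is to characterize GS of excess demand for a consumer with one fixed endowment.

## Appendix. Proofs

**Proof of Lemma 1.** (a) The hypograph of $V_p$ is the convex set $\{U\ge v(p)\}$. Suppose that $U(z,t)\ge v(p)$ with $t>p^Tz$. Because $(z,t)$ is not a local maximizer, a nearby point $(z',t')$ has $U(z',t')>v(p)$ and $t'>p^Tz'$. Then $U(z',p^Tz')>v(p)$, which is impossible. Hence $V_p(z)\le p^Tz$. Equality means $U(z,p^Tz)\ge v(p)$, that is, $z\in D(p)$.

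(b) If $U(z,r^Tz)>v(p)$, continuity would give $V_p(z)>r^Tz$. Therefore $v(r)\le v(p)=U(x,r^Tx)\le v(r)$. □

**Proof of Proposition 1.** For $k>u(0)$ and $z\ge0$, let $d_k(z)=\sup\{\lambda>0\mid u(z/\lambda)\ge k\}$, with value zero if the set is empty. Since $u$ is continuous and nondecreasing, $d_k$ is finite and nondecreasing, and for $\lambda>0$ we have $u(z/\lambda)\ge k$ exactly when $d_k(z)\ge\lambda$. Clearly $d_k$ is positively homogeneous.

It is also superadditive. If $\lambda=d_k(z)$ and $\lambda'=d_k(z')$ are positive, then $(z+z')/(\lambda+\lambda')$ is a convex combination of $z/\lambda$ and $z'/\lambda'$, and quasiconcavity applies. If one of them is zero, monotonicity applies. Hence $d_k$ is concave.

It follows that $\{U\ge k\}=\{(z,t)\mid t\le1+\log d_k(z)\}$ is convex. For $k\le u(0)$, this level set is $X\times\mathbb R$. The other requirements on $U$ are immediate.

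With $s=p^Tz$, the bundle $\exp(1-s)z$ costs $s\exp(1-s)\le1$, with equality only at $s=1$. By (3), the two problems have the same value and maximizers. Since $Q(\cdot,x)=d_{u(x)}$, we obtain the formula for $V_p$. Finally, $u(z/\lambda)\ge v(p)$ implies $p^Tz\ge\lambda$ by (3). So $Q(z,x)\le p^Tz$, and $Q(x,x)=1$. □

For a nonempty compact set $K$, let $F_jK$ be the set of its points with the smallest $j$th coordinate. Convergence of compact sets is in the Hausdorff metric.

**Lemma A.1.** *Let $D$ be balanced, $p^m\to p\in\Pi$, $D(p^m)\to K$, and $j\in[n]$.*

a. *For each $x\in K$, some $z\in F_jK$ has $z_{-j}\ge x_{-j}$.*

b. *There are positive numbers $\delta_m\to0$ such that $D(p^m+\varepsilon_m\mathbf e_j)\to F_jK$ whenever $0<\varepsilon_m\le\delta_m$.*

**Proof.** Comparable points of one demand set are equal, since they have the same cost at positive prices. This also applies to $K$, because $K\subseteq D(p)$.

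Fix $r\in\Pi$. By WLD, $y_j\le x_j$ for all $x\in D(r)$ and $y\in D(r+\varepsilon\mathbf e_j)$. So all limit points of such $y$ as $\varepsilon\downarrow0$ lie in $F_jD(r)$. Given $x\in D(r)$, GS provides $y^\varepsilon\in D(r+\varepsilon\mathbf e_j)$ with $y^\varepsilon_{-j}\ge x_{-j}$. Every limit point $z$ of $y^\varepsilon$ satisfies
$$z\in F_jD(r),\qquad z_{-j}\ge x_{-j}.\tag{A.1}$$
If $x\in F_jD(r)$, then $z\ge x$, and so $z=x$. Therefore $D(r+\varepsilon\mathbf e_j)\to F_jD(r)$.

Next, the minimum of the $j$th coordinate over $D(p^m)$ converges to its minimum over $K$. So limit points of sequences from $F_jD(p^m)$ lie in $F_jK$. Given $x\in K$, take $x^m\in D(p^m)$ with $x^m\to x$. By (A.1), there are $z^m\in F_jD(p^m)$ with $z^m_{-j}\ge x^m_{-j}$. Any limit point $z$ of $(z^m)$ proves (a). If $x\in F_jK$, then again $z=x$. Hence $F_jD(p^m)\to F_jK$.

For (b), choose $\delta_m\le1/m$ so that $D(p^m+\varepsilon\mathbf e_j)$ is within $1/m$ of $F_jD(p^m)$ for $0<\varepsilon\le\delta_m$. □

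**Proof of Proposition 2.** (a) For an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $[n]$, the set $F_{\pi_n}\cdots F_{\pi_1}D(p)$ is a single point $x^\pi$. By Lemma A.1(b), each intermediate set is a limit of demand sets at prices tending to $p$, so Lemma A.1 applies to it.

Let $A=\{\pi_1,\dots,\pi_l\}$ and $x\in D(p)$. Applying Lemma A.1(a) $l$ times gives $z\in F_{\pi_l}\cdots F_{\pi_1}D(p)$ with $z\ge x$ outside $A$. Since $z_A=x^\pi_A$ and $p^Tz=p^Tx$, we get $p_A^Tx^\pi_A\le p_A^Tx_A$. Writing $s^\pi_j=p_jx^\pi_j$, we have shown that
$$s^\pi(A)=\mu(A)\quad\text{for every initial segment }A\text{ of }\pi.\tag{A.2}$$

Given $A$ and $B$, choose $\pi$ with initial segments $A\cap B$ and $A\cup B$. Then
$$\mu(A\cap B)+\mu(A\cup B)=s^\pi(A)+s^\pi(B)\ge\mu(A)+\mu(B).$$

The left-hand set in (a) is compact, convex, and contained in the right-hand set. Let $s$ belong to the right-hand set. For $c\in\mathbb R^n$, choose $\pi$ with $c_{\pi_1}\ge\dots\ge c_{\pi_n}$. Summation by parts and (A.2) give $c^Ts\ge c^Ts^\pi$. Thus $s$ cannot be strictly separated from the left-hand set, and so belongs to it.

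(b) Put $r=p\vee q$, $S=\{l\mid p_l>q_l\}$, and $I=\{l\mid p_l=r_l\}$. Note that $S\cup\{i\}\subseteq I$.

*Step 1: Passing from $q$ to $r$.* By (5), $x_S\ge y_S$. The cross condition gives $z\in D'(r)$ with $z_S\ge x_S\ge y_S$. WLD for $D'$ at $q\le r$ gives $z_S=y_S$ and $y\in D'(r)$. Hence $x_S=y_S$. In particular, $i\notin S$ and $p_i=q_i$.

*Step 2: Comparing vertices.* Let $y^\sigma$ be the point of $D'(r)$ associated with an ordering $\sigma$ as in part (a). We claim that
$$x^\pi_I\le y^\sigma_I\quad\text{if }\pi\text{ and }\sigma\text{ induce the same order on }I.\tag{A.3}$$

Call $(K,L)$ *linked* if $D(p^m)\to K$ and $D'(r^m)\to L$ for some $p^m\to p$ and $r^m\to r$ with $p^m_I=r^m_I$. For such sequences, $p^m\le r^m$ eventually. The cross condition then shows, in the limit, that every point of $K$ is dominated on $I$ by a point of $L$.

The pair $(D(p),D'(r))$ is linked. Suppose that $(K,L)$ is linked. By Lemma A.1(b), so are $(F_lK,L)$ and $(K,F_lL)$ for $l\notin I$. Using the same $\varepsilon_m$ in both sequences, so is $(F_lK,F_lL)$ for $l\in I$. Because $\pi$ and $\sigma$ agree on $I$, these operations can be interleaved to reach $(\{x^\pi\},\{y^\sigma\})$. This proves (A.3).

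*Step 3: Finding $j$.* Let $\mu$ and $\nu$ be the functions of part (a) for $D(p)$ and $D'(r)$. Put $s_l=p_lx_l$ and $t_l=r_ly_l$. By supermodularity, the sets on which $s$ equals $\mu$ are closed under union and intersection, and they include $\emptyset$ and $[n]$. The same holds for $t$ and $\nu$.

Let $A$ be the smallest set containing $i$ with $s(A)=\mu(A)$. Let $B$ be the largest set not containing $i$ with $t(B)=\nu(B)$. Define
$$C=(A\setminus B)\cap I,\qquad E=A\cap B\cap I.$$
Then $i\in C$ and $A\setminus C=E\cup(A\setminus I)$.

Let $\pi$ list $E$, then $A\setminus I$, then $C$, then the remaining indices. Let $\sigma$ list $E$, then $C$, then the remaining indices. We can choose them to induce the same order on $I$. By (A.2), (A.3), and supermodularity of $\nu$,
$$\begin{aligned}s(C)&\le\mu(A)-\mu(A\setminus C)=p_C^Tx^\pi_C\le r_C^Ty^\sigma_C\\&=\nu(E\cup C)-\nu(E)\le\nu(B\cup C)-\nu(B)\le t(C).\end{aligned}$$
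Since $s_i>t_i$, some $j\in C$ has $s_j<t_j$. As $j\in I$, this means $x_j<y_j$. By (5), $p_j=q_j$.

*Step 4: Making the exchange.* Since $j\in A$, no constraint that is tight for $s$ contains $i$ without $j$. Since $j\notin B$, no constraint that is tight for $t$ contains $j$ without $i$. By part (a), for small $\alpha>0$ the vectors $s-\alpha p_i(\mathbf e_i-\mathbf e_j)$ and $t+\alpha p_i(\mathbf e_i-\mathbf e_j)$ are spending vectors of $D(p)$ and $D'(r)$. That is, $x-w\in D(p)$ and $y+w\in D'(r)$. Finally, $(y+w)_S=y_S$, so WLD at $q\le r$ gives $y+w\in D'(q)$. □

**Proof of Theorem 1.** Suppose that (1) holds for $x\in D(p)$, $y\in D(q)$, and some $w$. Lemma 1(a) gives
$$(q-p)^Tw\ge0,\quad\text{and equality implies }x-w\in D(p),\ y+w\in D(q).\tag{A.4}$$

*S-concavity implies GS.* Let $p\le q$ and $x\in D(p)$. Choose $y\in D(q)$ closest to $x$ in the $\ell_1$ norm. If $x_i>y_i$ for some $i\in I$, the resulting exchange has $(q-p)^Tw\le0$. By (A.4), $y+w\in D(q)$. For small $\alpha$ this point is closer to $x$, a contradiction.

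*S-concavity implies WLD.* Let $p\le q$, $x\in D(p)$, $y\in D(q)$, and $y_J\ge x_J$. Suppose that $y_i>x_i$ for some $i\in J$, and apply Definition 2 with the two bundles interchanged. The compensating index lies in $I\cup\{0\}$, so $(p-q)^Tw<0$. This contradicts (A.4) for the interchanged pair. Hence $y_J=x_J$.

Now choose $y'$ closest to $x$ among the points of $D(q)$ that agree with $x$ on $J$. If $y'\ne x$, apply Definition 2, in the appropriate order, at a coordinate where they differ. The trade is supported on $I$, so (A.4) gives a closer point of $D(q)$ that agrees with $x$ on $J$. Hence $x=y'\in D(q)$. By the same argument, $y\in D(p)$.

*The converse.* Let $x\in D(p)$, $y\in D(q)$, and $i\in\mathrm{supp}^+(x-y)$. Let $g$ and $h$ be the vectors given by (R1) at $x$ and $y$. For $j\in\mathrm{supp}^-(x-y)\cup\{0\}$, both perturbations in (1) stay in $X$ for small $\alpha$. The right-hand side of (1) has derivative $(h-g)^T(\mathbf e_i-\beta\mathbf e_j)$ at $\alpha=0$. If $h_i>g_i$, this is positive for $j=0$. If $g_j>h_j$ for some $j\in\mathrm{supp}^-(x-y)$, it is positive for that $j$ and large $\beta$. So we may assume that
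$$h_i\le g_i,\qquad g_j\le h_j\ \text{ for all }j\in\mathrm{supp}^-(x-y).\tag{A.5}$$

We next arrange that (5) holds. By Lemma 1(a), $x$ maximizes $V_p(z)-p^Tz$. If $X$ is open, then $g=p$, and similarly $h=q$, so (A.5) is (5).

If $X=\mathbb R^n_+$, then $g\le p$ with equality on $\mathrm{supp}(x)$. Let $\eta>0$ be smaller than every coordinate of $p$ and $q$. The vector $g\vee\eta\mathbf e$ agrees with $p$ on $\mathrm{supp}(x)$, and concavity gives
$$V_p(z)\le V_p(x)+g^T(z-x)=g^Tz\le(g\vee\eta\mathbf e)^Tz\qquad(z\ge0).$$
The same holds at $y$. By Lemma 1(b),
$$x\in D(g\vee\eta\mathbf e),\qquad y\in D(h\vee\eta\mathbf e),\tag{A.6}$$
and the valuations are unchanged. Replace $p$ and $q$ by these prices. Then (A.5) implies (5).

Suppose that $D$ is single-valued. Let $D(p\vee q)=\{z\}$ and $S=\{l\mid p_l>q_l\}$. By GS and (5), $z_S\ge x_S\ge y_S$ and $z_i\ge x_i>y_i$. But WLD gives $z=y$, so this case cannot occur.

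Otherwise, $D$ is balanced by (R2). Proposition 2(b) gives a trade $w$ with $x-w\in D(p)$, $y+w\in D(q)$, and $p^Tw=q^Tw=0$. By Lemma 1(a), (1) holds with equality. □

In the rest of the appendix, $u$ is admissible and $D$ is given by (2). We need three lemmas for Proposition 3.

**Lemma A.2.** *Suppose that for all $p\le q$ there exist $x\in D(p)$ and $y\in D(q)$ with $x_I\le y_I$. Then GS holds. So does downward GS: for all $p\le q$ and $y\in D(q)$, some $x\in D(p)$ has $x_I\le y_I$.*

**Proof.** We first note a revealed preference fact. If $z\in D(r)$, $a^Tz<0$, $\tau>0$, and $z'\in D(r+\tau a)$, then $a^Tz'<0$. Indeed, $(r+\tau a)^Tz<1$, so $u(z')>u(z)$ by (3). Hence $r^Tz'>1=(r+\tau a)^Tz'$.

Fix $p\le q$, $x\in D(p)$, and a vector $c\ge0$ supported on $I$. Let $\gamma<c^Tx$ and $a=\gamma p-c$, so that $a^Tx<0$. For small $\tau>0$, choose $x^\tau\in D(p+\tau a)$ and $y^\tau\in D(q+\tau a)$ with $x^\tau_I\le y^\tau_I$. Then
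$$c^Ty^\tau\ge c^Tx^\tau>\gamma\,p^Tx^\tau\longrightarrow\gamma\qquad(\tau\downarrow0).$$
Hence $\max_{y\in D(q)}c^Ty\ge c^Tx$ for every such $c$. By separation, $x_I$ lies in the closed convex set $\{y_I\mid y\in D(q)\}-\mathbb R^I_+$. This is GS.

For downward GS, fix $y\in D(q)$, let $\gamma>c^Ty$, and put $a=c-\gamma q$. The same construction gives $c^Tx^\tau\le c^Ty^\tau<\gamma\,q^Ty^\tau\to\gamma$. Hence $\min_{x\in D(p)}c^Tx\le c^Ty$, and separation applies again. □

**Lemma A.3.** *If (PS$_1$) holds, then GS and WLD hold. Moreover, for all positive prices $p,q$, all $x\in D(p)$ and $y\in D(q)$, and $S=\{j\mid q_j<p_j\}$,*
$$q_S^Ty_S\ge p_S^Tx_S.\tag{A.7}$$

**Proof.** The case $n=1$ is trivial, so let $n\ge2$. Let $M_A(p)$ and $m_A(p)$ be the maximum and minimum of $p_A^Tx_A$ over $D(p)$. The function $M_A$ is upper semicontinuous and $m_A$ is lsc. Write $M_i,m_i$ when $A=\{i\}$.

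*Step 1: GS.* Along a line in direction $\mathbf e-\mathbf e_i$, the open intervals $(m_i(p),M_i(p))$ are pairwise disjoint by (PS$_1$). So only countably many are nonempty. The set $\{M_i>m_i\}$ is Borel, and by Fubini's theorem it is null. Thus $D$ is single-valued almost everywhere.

Given $p\le q$, choose $a^k\to0$ with $D(q+a^k)=\{y^k\}$, and take any $x^k\in D(p+a^k)$. For $i\in I$, apply (PS$_1$) to $p+a^k$ and $q+a^k+\varepsilon(\mathbf e-\mathbf e_i)$, and let $\varepsilon\downarrow0$. This gives $x^k_i\le y^k_i$. Passing to a subsequence verifies the hypothesis of Lemma A.2, so GS and downward GS hold.

*Step 2: Spending on a set of goods.* We prove by induction on $|A|\ge1$ that
$$M_A(p)\le m_A(q)\quad\text{if }q_A=p_A\text{ and }q_j>p_j\text{ for all }j\notin A.\tag{A.8}$$
For $|A|=1$, this is (PS$_1$). Otherwise, pick $i\in A$ and put $A'=A\setminus\{i\}$, $p^\varepsilon=p-\varepsilon\mathbf e_{A'}$, and $q^\varepsilon=q+\varepsilon\mathbf e_i$.

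Total spending is always one. Applying downward GS and GS to the goods outside $A$ therefore gives $M_A(p)\le M_A(p^\varepsilon)$ and $m_A(q^\varepsilon)\le m_A(q)$. By (PS$_1$) and the induction hypothesis, respectively,
$$M_A(p)\le M_{A'}(p^\varepsilon)+M_i(p^\varepsilon)\le M_{A'}(p^\varepsilon)+m_i(q),$$
$$m_A(q)\ge m_{A'}(q^\varepsilon)+m_i(q^\varepsilon)\ge M_{A'}(p)+m_i(q^\varepsilon).$$
Letting $\varepsilon\downarrow0$ and using semicontinuity yields $M_A(p)\le M_{A'}(p)+m_i(q)\le m_A(q)$.

*Step 3: Consequences.* Taking complements in (A.8), we obtain
$$q_J^Ty_J\le p_J^Tx_J\quad\text{for all }p\le q,\ x\in D(p),\ y\in D(q).\tag{A.9}$$
When $J=[n]$, both sides equal one. If $y_J\ge x_J$, then (A.9) forces $y_J=x_J=0$. Both bundles are then affordable at both prices, so both are optimal at both prices. This is WLD.

For (A.7), GS gives $z\in D(p\vee q)$ with $z_S\ge x_S$. Applying (A.9) to $q\le p\vee q$ gives $p_S^Tz_S\le q_S^Ty_S$. □

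Let $x\in Y$ satisfy $Q(x,x)=1$, and let $T=\mathrm{supp}(x)$. Call $w$ *feasible* if $w_j\ge0$ for $j\notin T$. Let $\varphi_x(w)$ be the derivative of $Q(\cdot,x)$ at $x$ in a feasible direction $w$. By Proposition 1, $\varphi_x$ takes values in $(-\infty,\infty]$, is superadditive and positively homogeneous, and satisfies $\varphi_x(\mathbf e_j)\ge0$ and $\varphi_x(x)=1$.

**Lemma A.4.** *Assume (PS$_1$). Let $x$ and $T$ be as above, and put $g_j=\varphi_x(\mathbf e_j)$.*

a. *If $x\in D(p)$, then $\varphi_x(w)=p^Tw$ for all $w$ supported on $T$.*

b. *Suppose that $\varphi_x$ is linear on vectors supported on $T$, that $g_j>0$ for $j\in T$, and that all $g_j$ are finite. Then $\varphi_x(w)=g^Tw$ for all feasible $w$.*

**Proof.** (a) Restrict $Q(\cdot,x)$ to bundles supported on $T$. The point $x$ is in the relative interior of this face, and $p_T$ is a supergradient there. By theorem 25.1 of Rockafellar (1970), it suffices to show that there is no other.

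Let $r^0\ne p_T$ be another supergradient. Monotonicity and homogeneity give $r^0\ge0$, $(r^0)^Tx_T=1$, and $Q(z,x)\le(r^0)^Tz_T$ on the face. Put $r=(r^0+p_T)/2$, which is positive, and $S=\{j\in T\mid r_j<p_j\}$. The set $S$ is nonempty, because $r\ne p_T$ and both assign cost one to the positive vector $x_T$.

Let $y^M$ be demanded at the prices equal to $r$ on $T$ and to $M>\max_jp_j$ elsewhere. Since $x$ is affordable, $u(y^M)\ge u(x)$. A limit point $y$ as $M\to\infty$ is supported on $T$ and satisfies $r^Ty_T\le1$ and $Q(y,x)\ge1$. The last inequality gives $(r^0)^Ty_T\ge1$ and $p^Ty\ge1$. Hence $p^Ty=1$, and so $y\in D(p)$.

By (A.7) and passage to the limit, $r_S^Ty_S\ge p_S^Tx'_S$ for every $x'\in D(p)$. Taking $x'=y$ gives $y_S=0$. Taking $x'=x$ then gives $0\ge p_S^Tx_S>0$, a contradiction.

(b) Superadditivity gives $\varphi_x(w)\ge g^Tw$ for feasible $w$. If $w$ is supported on $T$ and $\tau\ge0$, it also gives $\tau g_j\ge\varphi_x(w+\tau\mathbf e_j)+\varphi_x(-w)$. Thus $\varphi_x(w+\tau\mathbf e_j)=g^Tw+\tau g_j$. Since $g^Tx=\varphi_x(x)=1$, concavity yields
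$$Q(z,x)\le g^Tz\quad\text{if }z\ge0\text{ has at most one nonzero coordinate outside }T.\tag{A.10}$$

Fix $\eta>0$ and let $r=g+\eta\mathbf e_{[n]\setminus T}$. This vector is positive, and $r^Tx=1$. We claim that $x\in D(r)$.

If not, take $y\in D(r)$. Then $u(y)>u(x)$, so $Q(y,x)>1$. By (A.10), $y$ is not supported on $T$. Choose $j\notin T$ with $y_j>0$, and raise all prices outside $T\cup\{j\}$ to a large number $M$. GS gives a demanded bundle $y^M$ with $y^M_j\ge y_j$. Also $u(y^M)\ge u(x)$, because $x$ remains affordable. A limit point $z$ as $M\to\infty$ is supported on $T\cup\{j\}$, and
$$1\le Q(z,x)\le g^Tz=r^Tz-\eta z_j\le1-\eta y_j<1.$$
This contradiction proves the claim.

By Proposition 1, $Q(z,x)\le r^Tz$ for all $z\ge0$, with equality at $x$. So $\varphi_x(w)\le r^Tw$ for all feasible $w$. Let $\eta\downarrow0$. □

**Proof of Proposition 3.** Lemma A.3 gives GS and WLD. Let $x\in D(p)$. Proposition 1 gives $\varphi_x(\mathbf e_j)\le p_j$ for all $j$. Together with Lemma A.4(a), this verifies the hypotheses of Lemma A.4(b). Since $V_p=1+\log Q(\cdot,x)$ and $Q(x,x)=1$, we get $V_p'(x;w)=\varphi_x(w)=g^Tw$ for feasible $w$. This is (R1). □

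**Proof of Theorem 2.** Proposition 3 and Theorem 1 show that (a) implies (d). Theorem 1 shows that (d) implies (c). Assume (c), and suppose that $p\le q$, $x\in D(p)$, $y\in D(q)$, and $x_i>y_i$ for all $i\in I\ne\emptyset$. Proposition 2(b), applied to any $i\in I$, gives $j\in I$ with $x_j<y_j$. This contradiction proves (b). Clearly (b) implies (a).

If $D$ is single-valued, GS implies (a) directly. This covers $n=1$. It remains to show that GS implies (a) when $u$ is concave and $n\ge2$.

Suppose that $q_i=p_i$, $q_j>p_j$ for $j\ne i$, $x\in D(p)$, $y\in D(q)$, and $y_i<x_i$. Choose $\bar\theta>1$ with $\bar\theta p_{-i}\le q_{-i}$. For $1<\theta<\bar\theta$, let $r^\theta=(p_i,\theta p_{-i})$, so that $p\le r^\theta\le q$. By GS, some point of $D(r^\theta)$ has $i$th coordinate at least $x_i$. By Lemma A.2, some point has $i$th coordinate at most $y_i$. By convexity, every value in $[y_i,x_i]$ occurs.

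For $\sigma\le1$ and $m\ge0$, define the concave function
$$W(\sigma,m)=\max\{u(z)\mid z\ge0,\ p_iz_i=1-\sigma,\ p_{-i}^Tz_{-i}\le m\}.$$
We have shown that $W(\sigma,\sigma/\theta)=v(r^\theta)$ whenever $1-p_ix_i<\sigma<1-p_iy_i$ and $1<\theta<\bar\theta$. These points form a nonempty open set on which $W$ depends only on $\sigma/m$.

Fix a point $\zeta$ of this set. For some $\lambda>1$, we have $W(\lambda\zeta')=W(\zeta')$ for all $\zeta'$ near $\zeta$. Let $\xi$ be a supergradient of $W$ at $\zeta$. Since $W$ is locally constant along the ray through $\zeta$, we have $\xi^T\zeta=0$. Hence, for $\zeta'$ near $\zeta$,
$$W(\zeta')=W(\lambda\zeta')\le W(\zeta)+\xi^T(\lambda\zeta'-\zeta)=W(\zeta)+\lambda\xi^T(\zeta'-\zeta).$$
By concavity, $\lambda\xi$ is also a supergradient at $\zeta$. The set of supergradients at an interior point is nonempty and bounded, so it equals $\{0\}$. Thus $\zeta$ maximizes $W$, and $u$ has a global maximizer. This contradicts monotonicity. □

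**Proof of Theorem 3.** Since $\Omega\subseteq Y$, the exchange property on $Y$ implies GS by Theorem 2. Now assume GS.

*Step 1: Restricting the set of goods.* Let $A$ contain the support of some bundle in $Y$, and put $u^A(z)=u(z_A,0)$. By concavity and monotonicity, $u^A(z)>u(0)$ whenever $z_A$ is positive. Together with strict monotonicity on $Y$, this shows that the concave function $u^A$ is admissible. By (3), its demand $D^A(p)$ consists of bundles supported on $A$.

Write $(p_A,M)$ for the prices equal to $p$ on $A$ and to $M$ elsewhere. As $M\to\infty$, every limit point of bundles in $D(p_A,M)$ lies in $D^A(p)$. Indeed, it is supported on $A$, is affordable, and is at least as good as every affordable bundle supported on $A$.

For $p\le q$, apply GS to $(p_A,M)\le(q_A,M)$ and pass to the limit. This verifies the hypothesis of Lemma A.2 for $D^A$. Hence $D^A$ satisfies GS. By Theorem 2, it also satisfies (PS$_1$) and WLD.

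*Step 2: Supporting an arbitrary bundle.* Let $z\in Y$ have support $T$. Strict monotonicity gives $Q(z,z)=1$ and $Q(z+\mathbf e_j,z)>1$. Hence $c_j:=\varphi_z(\mathbf e_j)>0$ for every $j$.

The restriction of $Q(\cdot,z)$ to bundles supported on $T$ has a supergradient at $z$. It is at least $c_T$, so it is positive and $c_T$ is finite. Extend it to a positive price vector $p$. By homogeneity, $p^Tz=1$, and every better bundle $z'$ supported on $T$ has $p^Tz'\ge Q(z',z)>1$. Thus $z\in D^T(p)$. Lemma A.4(a), applied to $u^T$, shows that $\varphi_z$ is linear on vectors supported on $T$.

Let $A=\{j\mid c_j<\infty\}$, which contains $T$. For $u^A$, the coordinate derivatives of the index at $z$ are $c_j$ on $A$ and zero elsewhere. Lemma A.4(b), applied to $u^A$, gives
$$\varphi_z(w)=c_A^Tw_A\quad\text{for all feasible }w\text{ supported on }A.$$
By concavity, $Q(z',z)\le c_A^Tz'_A$ for all $z'\ge0$ supported on $A$. As before, it follows that $z\in D^A(r)$ for every positive $r$ with $r_A=c_A$.

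*Step 3: The exchange.* Let $x,y\in Y$ and $i\in\mathrm{supp}^+(x-y)$. By Step 1, we may delete the goods absent from both bundles and assume that $\mathrm{supp}(x)\cup\mathrm{supp}(y)=[n]$. Put $g_j=\varphi_x(\mathbf e_j)$ and $h_j=\varphi_y(\mathbf e_j)$.

If some $g_j$ is infinite, then $x_j=0<y_j$. For this $j$ and $\beta=1$, superadditivity shows that the first factor in (4) has derivative $+\infty$ at $\alpha=0$. The second has derivative greater than $-\infty$, so (4) holds. If $h_i$ is infinite, (4) holds with $j=0$ for the same reason.

We may therefore assume that $g$ is finite and that $A=\{j\mid h_j<\infty\}$ contains $i$. The set $A$ also contains $\mathrm{supp}(y)$, and hence $\mathrm{supp}^-(x-y)$. By Step 2, the first-order argument in the proof of Theorem 1 applies. It gives (4) unless (A.5) holds.

Assume (A.5). Let $p=g$, and let $q$ equal $h$ on $A$ and $g+\mathbf e$ elsewhere. By Step 2, $x\in D(p)$ and $y\in D^A(q)$, and (5) holds. Both correspondences are balanced.

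To check the cross condition, let $\tilde p\le\tilde r$ be near $(p,p\vee q)$. These vectors can agree only on coordinates in $A$. Apply GS to $\tilde p\le(\tilde r_A,M)$ and let $M\to\infty$, as in Step 1. This gives the required point of $D^A(\tilde r)$.

Proposition 2(b) now provides a trade $w$ with $u(x-w)=u(x)$ and $u(y+w)=u(y)$. Both factors in (4) are then at least one. □

**Proof of Theorem 4.** Assume (b). Either alternative implies (4), so GS and WLD hold by Theorem 2.

Let $b>1$ and $x\in D(p)$, and choose $y\in D(p/b)$ closest to $x$ in the $\ell_1$ norm. Suppose that $x_i>y_i$. The alternative $j=0$ would give $p_i/b\ge p_i$ by (A.4), which is false. So the second alternative holds for some trade $w$. From $u(x-w)\ge u(x)$ and (3), we get $p^Tw\le0$. Hence $y+w$ is affordable at $p/b$ and belongs to $D(p/b)$. For small $\alpha$ it is closer to $x$, a contradiction. Thus $y\ge x$. Raising first the prices and then the budget proves GS$^+$.

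Conversely, assume (a). By Theorem 2 and Proposition 3, (R1) holds. Let $x,y\in\Omega$ and $i\in\mathrm{supp}^+(x-y)$, and let $g,h\ge0$ be the vectors representing $\varphi_x,\varphi_y$. They are positive on the supports of $x$ and $y$, respectively. In particular, $g_i>0$, and $h_j>0$ for $j\in\mathrm{supp}^-(x-y)$.

If $h_i>g_i$, then (4) holds with $j=0$. If $g_ih_j<h_ig_j$ for some $j\in\mathrm{supp}^-(x-y)$, choose $\beta$ with $g_i/g_j<\beta<h_i/h_j$. Both factors in (4) then have positive derivative at $\alpha=0$, so the second alternative holds.

In the remaining case, let $b$ be the largest of $1$ and the ratios $g_j/h_j$ for $j\in\mathrm{supp}^-(x-y)$. Then
$$bh_i\le g_i,\qquad g_j\le bh_j\ \text{ for all }j\in\mathrm{supp}^-(x-y).$$
The correspondence $D'(r)=D(r/b)$ is balanced, and GS$^+$ gives the cross condition for $D$ and $D'$. For small $\eta>0$, put $p=g\vee\eta\mathbf e$ and $q=(bh)\vee\eta\mathbf e$. The argument for (A.6) gives $x\in D(p)$ and $y\in D'(q)$, and (5) holds. Proposition 2(b) supplies a trade that leaves both utilities unchanged. This proves (b).

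The last sentence of the theorem follows from Theorem 2, because GS$^+$ implies GS. □
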